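# Optimal negative bounds for linear functionals on monotone functions with a bounded higher moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize $\int_0^1 gh$ over nondecreasing functions $g$ with mean zero, unit $L^2$ norm and $L^p$ norm at most $K$, where $p>2$ and $K>1$. We assume that $h\in L^{p/(p-1)}$ and that the antiderivative of the centered $h$ is positive on $(0,1)$. Rychlik (2007) solved the problem without the $L^p$ constraint, and his bound equals zero for every such $h\in L^2$. With the constraint, the optimal bound is attained and strictly negative, and it tends to Rychlik's as $K\to\infty$. We reduce its computation to a maximization over an explicit family with finitely many parameters. If $h$ is nonincreasing and $p\ge3$, every maximizer takes at most three values, and three cannot be replaced by two. If $p=4$ and $h$ is nonincreasing and either convex or concave, we obtain the bound in closed form. This gives sharp bounds on expected sample extremes and records in terms of the mean, variance and kurtosis.

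*Mathematics subject classification:* 26D15, 46E30, 60E15, 62G30.

*Key words and phrases:* linear functional, monotone function, optimal bound, kurtosis, order statistic.

## 1. Introduction and motivation

We work on $(0,1)$, to which any finite interval can be reduced by an affine substitution. Let
$$T_h(g)=\int_0^1 g(x)h(x)\,dx,\qquad \mathcal C=\Big\{g\in L^2(0,1):\ g\nearrow,\ \int_0^1g=0,\ \|g\|_2=1\Big\}.$$
Put $h_0=h-\int_0^1h$ and $H_0(x)=\int_0^xh_0$. Throughout the paper we assume that
$$H_0(x)>0,\qquad 0<x<1. \tag{1.1}$$
The two-valued members of $\mathcal C$ are
$$g_\theta=-\sqrt{\frac{1-\theta}{\theta}}\,\mathbf 1_{(0,\theta)}+\sqrt{\frac{\theta}{1-\theta}}\,\mathbf 1_{[\theta,1)},\qquad 0<\theta<1,$$
and $T_h(g_\theta)=-R(\theta)$, where $R(\theta)=H_0(\theta)/\sqrt{\theta(1-\theta)}$. The main theorem of Rychlik [11, Theorem 4] states that, for $h\in L^2$ satisfying (1.1),
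$$\sup_{g\in\mathcal C}T_h(g)=-\inf_{0<\theta<1}R(\theta). \tag{1.2}$$

It is remarked in [11] that this value is often zero. For $h\in L^2$ it is in fact always zero, because the Schwarz inequality gives $H_0(\theta)\le\sqrt\theta\,\|h_0\mathbf 1_{(0,\theta)}\|_2=o(\sqrt\theta)$ as $\theta\to0$. Thus (1.2) gives only the sign of $T_h$. The supremum is approached by functions whose norm concentrates near an end of the interval. A better bound must take this concentration into account, and we measure it by a higher moment.

Fix $p>2$, $K>1$ and $h\in L^{p/(p-1)}$, which covers every $h\in L^2$. Our problem is to find
$$B_{p,K}(h)=\sup_{g\in\mathcal C_{p,K}}T_h(g),\qquad \mathcal C_{p,K}=\{g\in\mathcal C:\ \|g\|_p\le K\}. \tag{1.3}$$
A function attaining the supremum is called *extremal*. The expression
$$\|g_\theta\|_p^p=\frac{\theta^{p-1}+(1-\theta)^{p-1}}{[\theta(1-\theta)]^{(p-2)/2}}$$
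is symmetric about $1/2$. On $(0,1/2)$ it has a negative derivative and falls from $\infty$ to $1$. Let $u\in(0,1/2)$ be defined by $\|g_u\|_p=K$. Then $g_\theta\in\mathcal C_{p,K}$ iff $u\le\theta\le1-u$. For $p=4$ and $\kappa=K^4$ we have
$$u(1-u)=\frac1{\kappa+3},\qquad u=\frac12\left(1-\sqrt{\frac{\kappa-1}{\kappa+3}}\right). \tag{1.4}$$

The problem has a probabilistic meaning. Let $X_1,X_2,\dots$ be independent with a common distribution function $F$, mean $\mu$ and variance $\sigma^2>0$. Then $g=(F^{-1}-\mu)/\sigma$ belongs to $\mathcal C_{p,K}$ iff $\mathbb E|X_1-\mu|^p\le K^p\sigma^p$. For $p=4$ this says that the kurtosis is at most $\kappa$. Standardized expectations of the order statistics $X_{i:n}$, of their linear combinations and of records have the form $T_h(g)$ (see [3]). For instance, the sample minimum corresponds to $h(x)=n(1-x)^{n-1}$, and (1.2) gives $\mathbb EX_{1:n}\le\mu$. For $n\ge2$ and kurtosis at most $\kappa$, we prove the sharp inequality
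$$\mathbb E\,\frac{X_{1:n}-\mu}{\sigma}\le-\frac{1+u+\dots+u^{n-2}}{\sqrt{\kappa+3}}. \tag{1.5}$$

A discrete version of (1.2) is due to Goroncy and Rychlik [6]. For $L$-statistics, Goroncy [5] replaced the standard deviation by other central absolute moment units, and Kozyra and Rychlik [7] replaced it by the Gini mean difference. These results use one scale unit at a time, and their nonpositive bounds come from two-valued functions. Combining [7] with the fourth moment method (Berger [1]) gives (1.5) with the numerator replaced by $1$, which is sharp only for $n=2$.

Several simultaneous constraints have been treated for risk measures. Cornilly, Rüschendorf and Vanduffel [2] and Gao, Li, Wang and Zhang [4] study the opposite, convex direction of optimization. Li, Peng, Shao and Teo [8] give necessary first-order conditions in both directions when finitely many power moments are fixed. Relation (2.5) below is a condition of that kind. Problem (1.3) is not convex, and our description of its solutions also requires second variations. For nonincreasing $h$, the classical theory of extreme points of moment sets (Winkler [12]) leads to laws with four atoms. Theorem 3 lowers this number, for $p\ge3$, to the best possible one.

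Section 2 treats all $h$ satisfying (1.1) and all $p>2$. In that generality the answer is a finite-dimensional maximization rather than a closed formula. Section 3 treats nonincreasing $h$ and $p\ge3$, and Section 4 contains the closed formulas for $p=4$. Sharp positive lower bounds on $T_{-h}$ follow by a change of sign.

## 2. General bounds

Monotone functions are taken right-continuous. For $g\in L^p$ write
$$I(g)=-\int_0^1gh_0,\qquad \sigma(g)=\Big\|g-\int_0^1g\Big\|_2 .$$
The extremal functions are the minimizers of $I$ on $\mathcal C_{p,K}$. For nondecreasing $g\in L^p$,
$$I(g)=\int_{(0,1)}H_0(\theta)\,dg(\theta),\qquad \sigma(g)\le\int_{(0,1)}\sqrt{\theta(1-\theta)}\,dg(\theta). \tag{2.1}$$
For bounded $g$, both relations follow from $g-\int g=\int\sqrt{\theta(1-\theta)}\,g_\theta\,dg(\theta)$ by the Fubini theorem and the Minkowski inequality. In general, apply them to
$$g^\delta(x)=g(\max\{\delta,\min\{x,1-\delta\}\})$$
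and let $\delta\to0$.

**THEOREM 1.** *Let $p>2$, $K>1$, and let $h\in L^{p/(p-1)}$ satisfy (1.1). Then the supremum (1.3) is attained and strictly negative. For every $0<\delta<1/2$,*
$$-\min_{[u,1-u]}R\ \le\ B_{p,K}(h)\ \le\ -\big(1-3K\delta^{1/2-1/p}\big)\min_{[\delta,1-\delta]}R. \tag{2.2}$$
*Moreover, $B_{p,K}(h)$ is nondecreasing in $K$ and tends to $-\inf_{(0,1)}R$ as $K\to\infty$.*

*Proof.* If $g\in\mathcal C_{p,K}$, then $|g|\ge|g(x)|$ on $(0,x)$ or on $(x,1)$. Therefore
$$|g(x)|\le K\min\{x,1-x\}^{-1/p}. \tag{2.3}$$
By the Helly theorem, every sequence in $\mathcal C_{p,K}$ has an almost everywhere convergent subsequence. Being bounded in $L^p$, this subsequence converges in $L^2$ and weakly in $L^p$, and its limit belongs to $\mathcal C_{p,K}$. Hence $\mathcal C_{p,K}$ is compact in $L^2$ and the supremum is attained. It is negative by (1.1) and (2.1).

The functions $g_\theta$ give the left inequality in (2.2). For the right one, put $E=(0,\delta)\cup(1-\delta,1)$. The Hölder inequality and (2.3) yield
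$$\|g-g^\delta\|_2\le\|g\mathbf 1_E\|_2+\|g^\delta\mathbf 1_E\|_2\le K(2\delta)^{1/2-1/p}+\sqrt{2\delta}\,K\delta^{-1/p}\le3K\delta^{1/2-1/p}.$$
So $\sigma(g^\delta)\ge1-3K\delta^{1/2-1/p}$, while (2.1) gives
$$I(g)\ge I(g^\delta)\ge\sigma(g^\delta)\min_{[\delta,1-\delta]}R.$$

Finally, the classes $\mathcal C_{p,K}$ increase with $K$, and $B_{p,K}(h)\le-\inf R$ by (2.1). Since $u\to0$ as $K\to\infty$, the left inequality in (2.2) identifies the limit. □

For example, the functional $\mathbb E(X_{i:n}-X_{i+1:n})/\sigma$ has $H_0(\theta)=\binom ni\theta^i(1-\theta)^{n-i}$. Take $\delta=(6K)^{-2p/(p-2)}$, which has the same order as $u$. By (2.2), the least standardized expected spacing has the exact order $K^{-p(2r-1)/(p-2)}$ as $K\to\infty$, where $r=\max\{i,n-i\}$.

We now describe the extremal functions. For an interval $J$, let $\underline h_J$ be the right derivative of the greatest convex minorant of the restriction of $H_0$ to the closure of $J$. This is the construction of Moriguti [9]. It is used in [11] for the positive bounds, and here it governs the two tails of the solution.

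**THEOREM 2.** *Under the assumptions of Theorem 1, every extremal function $g$ either takes at most three values or has the following form. There are $c\in\mathbb R$, $A,\tau>0$ and $0\le\alpha\le\beta\le1$ such that, almost everywhere,*
$$g=\begin{cases}f_-^{-1}\circ\underline h_{(0,\alpha)}&\text{on }(0,\alpha),\\ \text{a step function with at most three values, all in }(-\tau,\tau),&\text{on }(\alpha,\beta),\\ f_+^{-1}\circ\underline h_{(\beta,1)}&\text{on }(\beta,1).\end{cases} \tag{2.4}$$
*Here $f_-$ and $f_+$ are the strictly increasing restrictions to $(-\infty,-\tau]$ and $[\tau,\infty)$ of*
$$f(y)=c+A\Big(\frac{|y|^{p-2}y}{p-1}-\tau^{p-2}y\Big).$$
*Consequently, $B_{p,K}(h)$ is the maximum of $T_h$ over the members of $\mathcal C_{p,K}$ of these two forms, which involve at most ten real parameters.*

*Proof.* Suppose that the essential range of $g$ contains at least four points. The map
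$$M(w)=\Big(\int w,\ \int w^2,\ \int|w|^p\Big)$$
is twice continuously differentiable on every finite-dimensional subspace of $L^p$. Its derivative at $g$ in a direction $v$ is $\int v\,r(g)$, where $r(y)=(1,2y,p|y|^{p-2}y)$.

By the Rolle theorem, a nontrivial combination of the components of $r$ has at most three zeros. It therefore cannot vanish on the essential range of $g$. Hence there are Lipschitz functions $\xi_1,\xi_2,\xi_3$ for which the vectors $\int\xi_j(g)r(g)$ form a basis of $\mathbb R^3$. Define $Q(y)=\lambda_0y+\lambda_1y^2+\lambda_2|y|^p$ and $f=Q'$ by the three equations
$$\int[f(g)-h_0]\,\xi_j(g)=0,\qquad j=1,2,3,$$
and put $L(w)=I(w)+\int Q(w)$.

Let $v$ be either $\mathbf 1_{[\theta,1)}$ or $\xi(g)$ with $\xi$ Lipschitz. The implicit function theorem provides $C^2$ functions $t_j$, vanishing at zero, such that
$$w_\varepsilon=g+\varepsilon v+\sum_{j=1}^3t_j(\varepsilon)\xi_j(g)$$
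satisfies $M(w_\varepsilon)=M(g)$. A small Lipschitz perturbation of the identity is increasing, so $w_\varepsilon\in\mathcal C_{p,K}$ for small $\varepsilon\ge0$. Thus $L(w_\varepsilon)-L(g)=I(w_\varepsilon)-I(g)\ge0$. Differentiation gives $\int[f(g)-h_0]v\ge0$. Equality holds for $v=\xi(g)$, because $\xi$ can be replaced by $-\xi$.

Put $G(x)=\int_0^xf(g)$. Taking successively $v=1$, $v=\mathbf 1_{[\theta,1)}$ and $v=\arctan g$, and integrating by parts in the last case, we obtain
$$G\le H_0\ \text{ on }[0,1],\qquad G=H_0\ \text{ on }\{0,1\}\cup\operatorname{supp}dg. \tag{2.5}$$

Next we find the signs of the multipliers. By the inverse function theorem, there is a curve $g+\sum_jt_j(\varepsilon)\xi_j(g)$ starting at $g$ on which $M=M(g)-(0,0,\varepsilon)$. It lies in $\mathcal C_{p,K}$ for small $\varepsilon\ge0$. The derivative of $L$ along it vanishes at zero, so that of $I$ equals $\lambda_2$. Hence $\lambda_2\ge0$. The choice $v=g$ above gives
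$$2\lambda_1+p\lambda_2\|g\|_p^p=-I(g)<0,$$
and so $\lambda_1<0$.

Suppose that the open set $\{f'<0\}$ contains four points of the essential range of $g$. Take four Lipschitz bumps around them, with disjoint supports in that set. Some nontrivial combination $\xi$ of the bumps satisfies $\int\xi(g)r(g)=0$. For $v=\xi(g)$ we then have $t_j'(0)=0$, and
$$L(w_\varepsilon)-L(g)=\frac{\varepsilon^2}2\int f'(g)\,\xi(g)^2+o(\varepsilon^2).$$
This is negative for small $\varepsilon>0$, a contradiction. So $\{f'<0\}$ contains at most three points of the essential range. In particular $\lambda_2>0$, since otherwise $f'<0$ everywhere. It follows that $f$ has the stated form, with $\{f'<0\}=(-\tau,\tau)$.

Let $\alpha$ and $1-\beta$ be the measures of $\{g\le-\tau\}$ and $\{g\ge\tau\}$. The middle line of (2.4) has just been proved. If $\alpha>0$, then $\alpha\in\operatorname{supp}dg$, and $f(g)$ is nondecreasing on $(0,\alpha)$. So $G$ is a convex minorant of $H_0$ on $[0,\alpha]$. By (2.5), it equals $H_0$ at both ends and on $\operatorname{supp}dg$, and it is affine on each remaining interval. It is therefore the greatest convex minorant, and $f(g)=\underline h_{(0,\alpha)}$ almost everywhere on $(0,\alpha)$. The interval $(\beta,1)$ is treated in the same way. □

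## 3. Bounds attained by three-valued functions

In this section $h$ is nonincreasing and nonconstant. Then $H_0$ is concave and (1.1) holds. Its greatest convex minorant on any interval is a chord, so the two tails in (2.4) are constant. Every extremal function is therefore a step function.

Consider a step function with values $y_1<\dots<y_N$ on the intervals determined by $0=\theta_0<\dots<\theta_N=1$. Put $m_i=\theta_i-\theta_{i-1}$ and $\Delta_i=y_{i+1}-y_i$, and let $\bar h_i$ be the mean of $h$ on $(\theta_{i-1},\theta_i)$. Given a function $q$, write
$$d_i=q(y_i),\qquad d_i^+=\int_0^12(1-t)\,q(y_i+t\Delta_i)\,dt,\qquad d_i^-=\int_0^12(1-t)\,q(y_i-t\Delta_{i-1})\,dt.$$
The weight $2(1-t)$ is a probability density with mean $1/3$.

**LEMMA 1.** *Let $h$ be nonincreasing and nonconstant, and let an extremal function have $N\ge3$ values. Then there is a function $q(y)=\lambda-\nu|y|^{p-2}$, with $\nu\ge0$ and $q\not\equiv0$, such that*
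$$\Delta_id_i^+=\bar h_i-h(\theta_i)\ge0,\qquad \Delta_id_{i+1}^-=h(\theta_i)-\bar h_{i+1}\ge0,\qquad1\le i<N. \tag{3.1}$$
*Moreover, with the terms containing $\zeta_0$ and $\zeta_N$ omitted,*
$$\sum_{i=1}^N\frac{a_i}{m_i}\big(d_ia_i-d_i^-\zeta_{i-1}-d_i^+\zeta_i\big)\le0 \tag{3.2}$$
*for all real $a_i,\zeta_i$ satisfying*
$$\sum_{i=1}^Na_i\varphi'(y_i)=\sum_{i=1}^{N-1}\zeta_i\frac{\varphi(y_{i+1})-\varphi(y_i)}{\Delta_i}\qquad\text{for }\varphi(y)=y,\ y^2,\ |y|^p. \tag{3.3}$$

*Proof.* Regard the values and jump points as variables. In $I=\sum_iH_0(\theta_i)\Delta_i$, replace $H_0$ in the $i$th term by its supporting line at the optimal $\theta_i$, with slope $h_0(\theta_i)$. The resulting smooth function $\tilde I$ majorizes $I$ and agrees with it at the optimum. So the optimum is a local minimum of $\tilde I$ under the three moment constraints.

The gradients of these constraints are linearly independent. Indeed, let $P$ be a combination of $y,y^2,|y|^p$ for which $\sum_im_iP(y_i)$ has zero gradient. Then $P'(y_i)=0$ and $P(y_i)=P(y_{i+1})$ for all $i$. Thus $P'$ has at least $2N-1\ge5$ zeros, and $P=0$.

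We may therefore use the standard necessary conditions for a constrained minimum [10, Theorems 12.1 and 12.5]. They provide a combination $P$ of $y,y^2,|y|^p$, with a nonpositive last coefficient, for which $\tilde I-\sum_im_iP(y_i)$ is stationary. Its Hessian is nonnegative on the common kernel of the three gradients. Stationarity reads
$$P'(y_i)=-\frac1{m_i}\int_{\theta_{i-1}}^{\theta_i}h_0,\qquad\frac{P(y_{i+1})-P(y_i)}{\Delta_i}=-h_0(\theta_i).$$
With $q=P''/2$, the Taylor formula turns these equations into (3.1). If $q\equiv0$, all the $\bar h_i$ would be equal, which would give $I=0$.

The only second derivatives of the Lagrangian that can be nonzero are
$$\partial_{y_i}^2=-2m_id_i,\qquad\partial_{\theta_i}\partial_{y_i}=\Delta_id_i^+,\qquad\partial_{\theta_i}\partial_{y_{i+1}}=\Delta_id_{i+1}^-.$$
Consider the direction $\delta y_i=a_i/m_i$, $\delta\theta_i=\zeta_i/\Delta_i$. It lies in the common kernel iff (3.3) holds, and the Hessian in this direction is $-2$ times the sum in (3.2). □

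**THEOREM 3.** *Let $p\ge3$, $K>1$, and let $h\in L^{p/(p-1)}$ be nonincreasing and nonconstant. Then every extremal function takes at most three values. Hence*
$$B_{p,K}(h)=-\min\frac{(1-t)R(\alpha)+tR(\beta)}{\|(1-t)g_\alpha+tg_\beta\|_2},$$
*where the minimum is over $0<\alpha\le\beta<1$ and $0\le t\le1$ such that*
$$\|(1-t)g_\alpha+tg_\beta\|_p\le K\|(1-t)g_\alpha+tg_\beta\|_2.$$

*Proof.* Suppose that $N\ge4$. We shall contradict (3.2) using only $a_2,a_3,\zeta_1,\zeta_2,\zeta_3$, with all other variables equal to zero.

Since $p\ge3$, the function $q$ is concave. The Jensen inequality and (3.1) give
$$q(y_1+\Delta_1/3)\ge d_1^+\ge0,\qquad q(y_4-\Delta_3/3)\ge d_4^-\ge0.$$
As $q$ has at most two zeros, it is positive strictly between these points. In particular $d_2,d_3>0$.

The line through $(y_2,d_2)$ and $(y_4-\Delta_3/3,\,0)$ lies below $q$ on $[y_2,y_3]$ and above $q$ to the left of $y_2$. Averaging, we get
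$$d_2^-\le d_2\,\frac{\Delta_1+3\Delta_2+2\Delta_3}{3\Delta_2+2\Delta_3},\qquad d_2^+\ge d_2\,\frac{2\Delta_2+2\Delta_3}{3\Delta_2+2\Delta_3}. \tag{3.4}$$
Let $z_i=(y_i+y_{i+1})/2$, and let $\eta$ be the affine function with $\eta(z_1)=1$ and $\eta(z_3)=0$. Then
$$\eta(y_2)=\frac{2\Delta_2+\Delta_3}{\Delta_1+2\Delta_2+\Delta_3},\qquad\eta(z_2)=\frac{\Delta_2+\Delta_3}{\Delta_1+2\Delta_2+\Delta_3}.$$
Thus (3.4) and its mirror image imply
$$\begin{aligned}d_2^-\,\eta(y_2)&<d_2,&\qquad d_2^-\,\eta(z_2)&<d_2^+,\\ d_3^+\,[1-\eta(y_3)]&<d_3,&\qquad d_3^+\,[1-\eta(z_2)]&<d_3^-.\end{aligned} \tag{3.5}$$

The first two conditions in (3.3) say that
$$a_2k(y_2)+a_3k(y_3)=\sum_{i=1}^3\zeta_ik(z_i)\qquad\text{for all affine }k. \tag{3.6}$$
They determine $a_2,a_3$ as linear functions of $\zeta\in\mathbb R^3$. Put $b_i=d_ia_i-d_i^-\zeta_{i-1}-d_i^+\zeta_i$ for $i=2,3$. The sum in (3.2) becomes
$$\Omega(\zeta)=\frac{a_2b_2}{m_2}+\frac{a_3b_3}{m_3}.$$
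We show that $\Omega$ is positive definite on a two-dimensional subspace.

By (3.5), the numbers
$$U_2=d_3^--d_3^+[1-\eta(z_2)],\qquad U_3=d_2^+-d_2^-\eta(z_2)$$
are positive. The affine function $k=U_2d_2^-\eta-U_3d_3^+(1-\eta)$ has
$$k(z_1)=U_2d_2^-,\qquad k(z_2)=U_2d_2^+-U_3d_3^-,\qquad k(z_3)=-U_3d_3^+.$$
Inserting it in (3.6) yields
$$U_2b_2-U_3b_3=V_2a_2-V_3a_3, \tag{3.7}$$
where
$$V_2=U_2d_2-k(y_2)=U_2\big[d_2-d_2^-\eta(y_2)\big]+U_3d_3^+[1-\eta(y_2)],$$
$$V_3=U_3d_3+k(y_3)=U_3\big[d_3-d_3^+(1-\eta(y_3))\big]+U_2d_2^-\eta(y_3).$$
Both $V_2$ and $V_3$ are positive, by (3.1) and (3.5).

The map $\zeta\mapsto(a_2,a_3,b_2,b_3)$ is injective. Indeed, if $a_2=a_3=0$, then (3.6) gives $\zeta_1=-\eta(z_2)\zeta_2$ and $\zeta_3=-[1-\eta(z_2)]\zeta_2$, whence $b_2=-U_3\zeta_2$. Its image is therefore the whole hyperplane (3.7) of $\mathbb R^4$. That hyperplane contains the plane $b_i=V_ia_i/U_i$, $i=2,3$, on which
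$$\Omega=\frac{V_2a_2^2}{U_2m_2}+\frac{V_3a_3^2}{U_3m_3}$$
is positive definite.

The remaining condition in (3.3) is a single linear equation, so some nonzero vector of this plane satisfies it. This contradicts (3.2). The formula for $B_{p,K}(h)$ follows because every member of $\mathcal C$ with at most three values is a positive multiple of some $(1-t)g_\alpha+tg_\beta$. □

Three values are needed for some nonincreasing $h$, whatever $p$ and $K$ are. Take $h=\mathbf 1_{(0,u)}-\mathbf 1_{[1-u,1)}$, so that $H_0(\theta)=\min\{\theta,u,1-\theta\}$. The least value of $I$ on the two-valued members of $\mathcal C_{p,K}$ is $R(1/2)=2u$. Let $w$ take the values $-1/u,\,-1,\,1$ on $(0,\varepsilon)$, $[\varepsilon,1/2)$, $[1/2,1)$, respectively. Then
$$I(w)/\sigma(w)=2u-(1-u)\varepsilon+O(\varepsilon^2).$$
The $L^p$ norm of the standardized $w$ tends to $1<K$ as $\varepsilon\to0$. So for small $\varepsilon$ it is admissible and does better than every two-valued function.

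Nor can the monotonicity of $h$ be dropped. Suppose that $H_0\in C^1[0,1]$ satisfies (1.1) and $H_0'(0)=0$, as for the spacings of Section 2 with $i\ge2$. Then no step function $g$ is extremal. To see this, let $\theta_1$ be its first jump point, choose $\theta<\theta_1$ with $H_0(\theta)/\theta<H_0(\theta_1)/\theta_1$, and put
$$v=\mathbf 1_{(0,\theta_1)}/\theta_1-\mathbf 1_{(0,\theta)}/\theta.$$
Then $I(v)<0$, the function $g+\varepsilon v$ is nondecreasing for small $\varepsilon>0$, and $M(g+\varepsilon v)=M(g)+O(\varepsilon^2)$.

If $g=g_{1/2}$, normalization returns this function to $\mathcal C_{p,K}$. Otherwise the three moments have independent gradients with respect to the values and jump points of $g$. For $N\ge3$ this was shown in Lemma 1, and for $N=2$ it holds because $\|g_\theta\|_p$ has a nonzero derivative at $\theta\ne1/2$. A change of order $\varepsilon^2$ in these parameters then restores the moments. In both cases $I$ changes by $\varepsilon I(v)+O(\varepsilon^2)<0$. Thus tails with infinitely many values do occur in (2.4).

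## 4. Explicit bounds

Now let $p=4$ and $\kappa=K^4>1$, with $u$ given by (1.4).

**THEOREM 4.** *Let $h\in L^{4/3}(0,1)$ be nonincreasing and nonconstant, and let $g\in\mathcal C$ satisfy $\int_0^1g^4\le\kappa$. If $h$ is concave, then*
$$T_h(g)\le-\sqrt{\kappa+3}\;H_0(u), \tag{4.1}$$
*with equality for $g=g_u$. If $h$ is convex, then*
$$T_h(g)\le-\sqrt{\kappa+3}\;H_0(1-u), \tag{4.2}$$
*with equality for $g=g_{1-u}$.*

The proof uses the polynomial
$$\psi(z)=1-\tfrac32z+\tfrac12z^3=\tfrac12(1-z)^2(2+z).$$
The inequality $z\psi(z)\ge0$ for $z\ge0$ underlies the fourth moment method [1], and it settles the case of affine $h$. For other $h$ we need the following quantitative estimate.

**LEMMA 2.** *Let $x\ge0$, $D=1+x$, $0\le\alpha\le D$ and $0\le e\le\min\{x,\alpha\}$. Then*
$$e(1+2x-2e)\le\alpha\big[\psi(\alpha)+\psi(D-\alpha)\big]+D\psi(D). \tag{4.3}$$

*Proof.* Denote the first term on the right by $\chi(\alpha)$. It is nonnegative, and
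$$\chi(\alpha)=\alpha\big[1+\psi(D)-\tfrac32D\alpha(D-\alpha)\big],\qquad\psi(D)=\tfrac12x^2(3+x).$$
If $x\ge1/2$, the left side of (4.3) is at most $(1+2x)^2/8\le2x^2\le D\psi(D)$. Let $x<1/2$. The left side then increases in $e\in[0,x]$, so we may take $e=\min\{x,\alpha\}$.

Suppose that $e=\alpha\le x$. Since $(\alpha+D)\psi(D)\ge\frac32Dx^2$, it suffices to check that
$$\tfrac32D(x^2-\alpha^2)\ge\alpha(x-\alpha)\big(2+\tfrac32D\alpha\big).$$
The left side is at least $3D\alpha(x-\alpha)$, and $3D-\frac32D\alpha\ge\frac94D>2$.

Suppose that $e=x\le\alpha$. We have
$$\chi'(\alpha)=\tfrac12(1-3x)+\tfrac92D(\alpha-D/3)^2\ge-2x^3,$$
because $4x^3-3x+1=(x+1)(2x-1)^2\ge0$. As $\alpha-x\le1$, we conclude that
$$\chi(\alpha)+D\psi(D)\ge\chi(x)+D\psi(D)-2x^3=x+x^4\ge x.\qquad\square$$

*Proof of Theorem 4.* The substitution $g(x)\mapsto-g(1-x)$, $h(x)\mapsto-h(1-x)$ interchanges the two assertions, so we prove (4.1). Its right side equals $T_h(g_u)$. A nonincreasing concave $h$ has the form
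$$h(x)=h(0+)-\int_{[0,1)}(x-s)_+\,\rho(ds)$$
with a nonnegative measure $\rho$. By the Fubini theorem, it suffices to show that
$$\Phi(g,s):=2\int_0^1(x-s)_+\,[g(x)-g_u(x)]\,dx\ge0,\qquad g\in\mathcal C_{4,K},\quad 0\le s\le1. \tag{4.4}$$

Suppose that (4.4) fails. By compactness in $L^2$, choose a pair $(g,s)$ minimizing $\Phi$. Then $\Phi(g,s)<0$, so $s<1$, and $g$ is extremal for $h(x)=-2(x-s)_+$. We use this $h$ for the rest of the proof.

For this $h$, the ratio $H_0(\theta)/[\theta(1-\theta)]$ equals $(1-s)^2/(1-\theta)$ for $\theta\le s$ and $1-s^2/\theta$ for $\theta\ge s$. It is nondecreasing, so $R\ge R(u)$ on $[u,1-u]$. Hence $g$ is not two-valued, and by Theorem 3 it has exactly three values.

Put $\ell=1-u>1/2$. Multiply $g$ and $g_u$ by $\sqrt{u\ell}$, keeping their names. This preserves the sign of $\Phi$, and (3.1) remains valid with rescaled $\lambda$ and $\nu$. Now $g_u$ has the values $-\ell$ and $u$. Denote the values of $g$ by $-a<-b<c$, so that $\Delta_1=a-b$ and $\Delta_2=b+c$.

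*Step 1: an estimate at $s=0$.* Put $z=g(x)-g(y)$ and integrate over $0<y<x<1$. We have
$$\iint z=2\int_0^1xg(x)\,dx,\qquad\iint z^2=u\ell,\qquad\iint z^4=\int_0^1g^4+3(u\ell)^2.$$
For $g_u$, all three integrals equal $u\ell$. Since $\int g^4\le\int g_u^4$, it follows that
$$\Phi(g,0)=\iint z-u\ell\ \ge\ \iint z\psi(z)\ \ge\ 0. \tag{4.5}$$
In particular $s>0$.

*Step 2: the position of $s$.* The monic quartic
$$\pi(y)=(y+\ell)^2(y-u)(y+u-2\ell)$$
has no cubic term, so $\int\pi(g)\le\int\pi(g_u)=0$. On $(-\infty,u]$ it is nonnegative and has only two distinct zeros. As $g$ has three values, we must have $c>u$.

Let $\Lambda(x)=\int_x^1(g-g_u)$, so that $\Phi(g,s)=2\int_s^1\Lambda$. Minimality in $s$ gives $\Lambda(s)=0$, and clearly $\Lambda(0)=\Lambda(1)=0$. Three cases can be excluded.

- If $s\ge u$, then $\Lambda$ is concave on $[s,1]$, and hence $\Phi(g,s)\ge0$.
- If $s\ge\theta_2$, then $g=c>g_u$ on $(s,1)$, and hence $\Lambda(s)>0$.
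- If $s<u$ and $s\le\theta_1$, then $\Lambda$ is affine on $[0,s]$ and so vanishes there. Hence $\Phi(g,s)=\Phi(g,0)\ge0$.

Therefore $\theta_1<s<\min\{u,\theta_2\}$. The mean of $g$ on $(0,s)$ is $-\ell$, so $b<\ell<a$. Put $e=a-\ell$, and note that $0<e<\Delta_1$. On $[0,s]$, the graph of $\Lambda$ forms a triangle of height $m_1e$. Thus
$$\Phi(g,s)=\Phi(g,0)-s\,m_1e. \tag{4.6}$$

*Step 3: $b>0$ and $m_2>m_3$.* With $t=\theta_2-s\in(0,m_2)$, relations (3.1) become
$$d_1^+=0,\qquad\Delta_1d_2^-=\frac{t^2}{m_2},\qquad\Delta_2d_2^+=2t-\frac{t^2}{m_2},\qquad\Delta_2d_3^-=m_3.$$
In particular,
$$0<\Delta_1d_2^-<\Delta_2d_2^+<m_2. \tag{4.7}$$
For $q(y)=\lambda-6\omega y^2$ we have $d_i^\pm=\lambda-\omega(3y_i^2+2y_iy_{i\pm1}+y_{i\pm1}^2)$. Since $d_1^+=0$ and $q\not\equiv0$, we get $\omega>0$ and $\lambda=\omega A$, where $A=3a^2+2ab+b^2$. Consequently,
$$d_2^-=2\omega(a^2-b^2),\qquad d_2^+=\omega(A-3b^2+2bc-c^2),\qquad d_3^-=\omega(a+c)(3a+2b-3c).$$
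Expanding gives the identities
$$\Delta_1d_2^-+\Delta_2d_2^+=\omega(a+c)^2(2a+b-c), \tag{4.8}$$
$$c\,d_3^--b\,d_2^+=\omega(c-b)(A-3b^2-3c^2),\qquad d_2^+-d_3^-=2\omega(c^2-b^2). \tag{4.9}$$

By (4.7), (4.8) and the inequality between the arithmetic and geometric means,
$$4(a-b)^2(a+b)<(a+c)^2(2a+b-c)\le4(a+b/3)^3. \tag{4.10}$$
Also, $d_3^->0$ and $c>-b$ imply $3a+5b>0$. If $b\le0$, then $|b|<3a/5$, and
$$(a-b)^2(a+b)=a^3+|b|\,(a^2-a|b|-b^2)\ge a^3,$$
which contradicts (4.10). Hence $b>0$.

Since $g$ has mean zero, $m_3c=m_1a+m_2b>m_2b$. Together with (4.7), this gives $c\,d_3^->b\,d_2^+$. As $A>6b^2$ and $c>0$, the first identity in (4.9) rules out $c\le b$. The second identity then gives
$$m_3=\Delta_2d_3^-<\Delta_2d_2^+<m_2.$$

*Step 4: the contradiction.* Put $D=a+c=\Delta_1+\Delta_2$. The zero mean condition can also be written as $m_3\Delta_2-m_1\Delta_1=b$, so $m_3\Delta_2>m_1\Delta_1$. Using this and $m_2>m_3$ in (4.5), we obtain
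$$\begin{aligned}\Phi(g,0)&\ge m_1m_2\Delta_1\psi(\Delta_1)+m_2m_3\Delta_2\psi(\Delta_2)+m_1m_3D\psi(D)\\&\ge m_1m_3\big\{\Delta_1[\psi(\Delta_1)+\psi(\Delta_2)]+D\psi(D)\big\}.\end{aligned} \tag{4.11}$$
Since $b>0$, we also have
$$s\ell=-\int_0^sg\le-\int_0^{\theta_2}g=m_3c.$$
Let $x=D-1=e+(c-u)$, so that $x>e$. As $\ell>1/2>u$,
$$s\le m_3\,\frac{u+x-e}{\ell}\le m_3(1+2x-2e).$$
Now (4.11) and Lemma 2 with $\alpha=\Delta_1$ give $\Phi(g,0)\ge s\,m_1e$. By (4.6), $\Phi(g,s)\ge0$, contrary to the choice of $(g,s)$. This proves (4.4). □

We close with applications to distributions whose kurtosis is at most $\kappa$. For $n\ge2$, the function $n(1-x)^{n-1}$ is decreasing and convex, with $H_0(1-u)=u-u^n$. The function $-nx^{n-1}$ is decreasing and concave, with $H_0(u)=u-u^n$. Theorem 4 yields
$$\mathbb E\,\frac{X_{1:n}-\mu}\sigma\le-\sqrt{\kappa+3}\,(u-u^n),\qquad\mathbb E\,\frac{X_{n:n}-\mu}\sigma\ge\sqrt{\kappa+3}\,(u-u^n).$$
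By (1.4), the first inequality is (1.5). Equality holds for the two-point laws that give probability $u$ to the larger and to the smaller value, respectively. For $\kappa=3$ and $n=5$ the constant is approximately $0.517$. In comparison, (1.2) gives $0$, and the Gini mean difference argument of Section 1 gives approximately $0.408$.

If $F$ is continuous, the standardized expectation of the $n$th upper record $Y_n$, with $Y_0=X_1$, is represented by $[-\ln(1-x)]^n/n!$. This function is increasing and convex for $n\ge1$. Applying (4.1) to its negative, we get
$$\mathbb E\,\frac{Y_n-\mu}\sigma\ge\sqrt{\kappa+3}\,(1-u)\sum_{j=1}^n\frac{[-\ln(1-u)]^j}{j!}.$$
The bound is approached by continuous laws whose standardized quantile functions approximate $g_\theta$ in $L^4$, with $\theta\searrow u$.

We have not determined whether Theorem 3 holds for $2<p<3$, or whether Theorem 4 has an analogue for $p\ne4$. Theorems 1 and 2 apply in both cases.
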